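# The Price of Dimension in Contextual Bandits with Held-Out Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study adversarial contextual bandits in euclidean space of unrestricted dimension. The paper "A hierarchical nearest neighbour approach to contextual bandits" covers the decision boundary of the comparator policy with $N$ balls, inflates them by a factor $\xi>1$, and holds out the contexts inside them. It obtains regret $\tilde{\mathcal O}(\sqrt{NKT})$, with $K$ actions and $T$ trials, provided that the dimension is a constant. We show that without this proviso the optimal regret scales as $\sqrt{N^{\alpha}KT}$, where $\alpha=\Theta(1/(\xi-1)^2)$ as $\xi\to1$. The lower bound is built from product codes and holds for every algorithm. The upper bound is attained by that paper's own algorithm. We also show that $\alpha=1$ when $\xi>\sqrt2$, and that on general convex domains $\sqrt2$ is a sharp threshold between square-root and linear regret.

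## 1 Introduction

We study the adversarial contextual bandit problem with contexts in a euclidean ball. Pasteris, Hicks and Mavroudis [1], building on [2], designed an algorithm HNN with the following guarantee [1, Theorem 6.1]. Cover the decision boundary of any policy with $N$ balls, inflate each by a factor $\xi>1$, and pay one unit for every context in an inflated ball. When tuned, HNN then has regret $\tilde{\mathcal O}(\sqrt{NKT})$.

The dimension $d$ is treated there as a constant. Writing
$$\kappa:=\frac{\xi^2}{\xi^2-1},$$
the proof multiplies $N$ by a hidden factor $\mathcal O(\kappa)^d$. Inflation creates a margin, and margins often remove the dimension from learning bounds, so one may hope to drop this factor. We determine how far that is possible. The table gives the best exponent $\alpha$ in a bound $\tilde{\mathcal O}(\sqrt{N^\alpha KT})$ that is uniform over $d$. It depends on the domain within which the decision boundary must be covered.

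| Domain of the policy | $1<\xi\le\sqrt2$ | $\xi>\sqrt2$ |
|---|---|---|
| The whole space | $\Theta(1/(\xi-1))$ | $1$ |
| **A ball, as in [1]** | $\Theta(1/(\xi-1)^2)$ | $1$ |
| Any convex subset of a ball | $\infty$ | $1$ |

So for $\xi$ close to $1$ no algorithm can drop the factor. On the ball, HNN has the optimal exponent up to an absolute constant. As far as we know these are the first lower bounds, and the first dimension-free upper bounds, for this guarantee.

We note that margins in metric spaces have been studied with other complexity measures. The work [3] gives online bounds for relaxed benchmarks through covering numbers of the domain. The work [4] finds sharp margin thresholds for the statistical learnability of balls and of combinations of distance functions. In our problem the balls only cover the boundary, and the regions they cut out may take arbitrary actions. The difficulty lies in the number of these regions.

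That number is also of interest in computational topology. In fixed dimension, $N$ congruent balls can enclose order $N^{\lceil d/2\rceil}$ voids [5], but only $\mathcal O(N)$ survive a constant inflation [6]. In growing dimension, [7] constructs $N^{\Omega(\log\log N)}$ surviving homological features when $\xi-1$ is polylogarithmically small in $N$. Our whole-space construction has $N^{\Omega(1/(\xi-1))}$ surviving voids for constant $\xi$. This exponent has the same order as that in the dimension-free approximation of Čech complexes of [8].

We also note the ideas that we borrow. Our contexts form a product code [9], obtained by a Gilbert–Varshamov argument. Lemma 7.4 concerns its linear programming relaxation [10], and in coding theory would be called a pseudo-weight bound [11]. Lemma 8.7 uses Maurey's sampling argument [12], which plays the role that coresets play in [8]. The algorithm of Section 6 is a weighted form of condensed nearest neighbour [13], converted into experts as in [14].

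## 2 The Issue with High Dimension

We begin with an example on a simpler domain: the convex hull of the standard basis vectors $e_1,\dots,e_d$. Assign an arbitrary action to each vertex, and give every other point the action of a nearest vertex. On the decision boundary the two largest coordinates are equal, so every coordinate is at most $1/2$ and the norm is at most $1/\sqrt2$. Hence a single ball covers the boundary. If $\xi<\sqrt2$ then no vertex is held out. Learner thus faces $d$ unrelated bandit problems although $N=1$.

This fails in the setting of [1], where the boundary must also be covered outside the simplex. We will use further balls to cut the domain down to a polytope, one ball per facet. We therefore need a polytope with three properties:

- It has far more vertices on the unit sphere than it has facets.
- These vertices are sharp, so that a central ball of radius $1-\Omega(1)$ separates them.
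- They stay separated when the facets move outwards, which leaves room to inflate.

For each $q$ we will obtain $N^{\Omega(q)}$ vertices from $N$ facets, each of which may move by order $1/\sqrt q$. Taking $q$ of order $1/(\xi-1)^2$ gives the lower bound.

## 3 Problem Description

Fix constants $\xi>1$ and $C>0$. Let $\mathcal B(v,r)$ be the closed euclidean ball with centre $v$ and radius $r$. There are $T\ge2$ trials, $K\ge2$ actions and a *domain* $\mathcal X\subseteq\mathbb R^d$. We consider three cases:

- The *whole-space case*: $\mathcal X=\mathbb R^d$.
- The *ball case*: $\mathcal X=\mathcal B(0,1)$.
- The *convex case*: $\mathcal X$ is any convex subset of $\mathcal B(0,1)$.

The ball case is that of [1], with lengths doubled. The proof in [1] also applies to the convex case, since it only needs the segments between contexts to lie in the domain.

Nature fixes in advance contexts $x_t\in\mathcal X\cap\mathcal B(0,1)$ and losses $\ell_{t,a}\in[0,1]$. On trial $t$:

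1. Learner observes $x_t$.
2. Learner selects $a_t\in[K]$.
3. Learner observes $\ell_{t,a_t}$.

Our upper bounds use only the distances between contexts. They extend to the random losses of [1] by conditioning.

A *policy* is a map $y:\mathcal X\to[K]$. Its *decision boundary* is the set of points of $\mathcal X$ at which it is not locally constant. A *cover* is a sequence of $N$ balls $\mathcal B(v_i,r_i)$, with every $r_i\ge T^{-C}$, whose union contains the decision boundary. A point $x$ is *clear* if $\|x-v_i\|>\xi r_i$ for all $i$. The *margin* $\mathcal M$ is the set of trials whose contexts are not clear. The *regret* is
$$R:=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}]-\sum_{t\notin\mathcal M}\ell_{t,y(x_t)}-|\mathcal M|.$$
Learner may know $\mathcal X$ and all the numerical parameters, but not the policy or the cover.

We write $\pi_i(x):=\|x-v_i\|^2-r_i^2$ for the *power* of $x$ with respect to ball $i$. Note that
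$$\|x-v_i\|>\xi r_i\iff\pi_i(x)>\frac{\|x-v_i\|^2}{\kappa}\iff\pi_i(x)>\frac{r_i^2}{\kappa-1}.\tag{1}$$

The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $KT$ and constants depending on $\xi$ and $C$. **It never hides a dependence on $d$.** In each case, the *optimal exponent* is the infimum of the $\alpha$ for which $R\in\tilde{\mathcal O}(\sqrt{N^\alpha KT})$ can be guaranteed.

## 4 The Construction

The construction takes integers $q\ge4$ and $m\ge1$. We define
$$n:=qm\quad;\quad d:=qn\quad;\quad\delta:=\frac1{16}\quad;\quad\eta:=\frac{\delta^2}{8}=2^{-11}\quad;\quad\omega:=\frac{\eta}{2\sqrt q}.$$
Index the coordinates of $\mathbb R^d$ by $[q]\times[q]\times[m]$. A *row* is a set $\{a\}\times[q]\times[m]$ and a *column* is a set $[q]\times\{b\}\times[m]$. A *line* is a row or a column, so there are $2q$ lines, each of size $n$. We write $p_J$ for the restriction of a vector $p$ to a line $J$.

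1. Greedily colour the sign patterns of length $n$, so that distinct patterns of the same colour differ in more than $\delta n$ places.
2. Each point of $\{\pm d^{-1/2}\}^d$ now has a colour on each line. Let $\mathcal S$ be a largest set of these points that share the same $2q$ colours. These unit vectors are our contexts.
3. For each line, take a smallest $(\eta/8)$-net of the unit vectors supported on it. Let $\mathcal U$ be the union of these nets.
4. For $u\in\mathcal U$ let $h(u):=\max_{x\in\mathcal S}\langle x,u\rangle$. Note that $|\langle x,u\rangle|\le1/\sqrt q\le1/2$ for all $x\in\mathcal S$.

In the ball case we use the balls
$$\mathcal B\big(0,\sqrt{1-4\eta}\big)\qquad\text{and}\qquad\mathcal B\big(u,\sqrt{2-2h(u)-2\omega}\big)\quad\text{for }u\in\mathcal U.\tag{2}$$

In the whole-space case we work in $\mathbb R^d\times\mathbb R$ with contexts $\mathcal S\times\{0\}$. All the balls have radius $r:=4/\omega$. With $b:=\sqrt{r^2-1+4\eta}$, their centres are
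$$(0,\pm b)\qquad\text{and}\qquad\big((r+h(u)+\omega/2)u,\,0\big)\quad\text{for }u\in\mathcal U.\tag{3}$$

## 5 Performance

We first bound the performance of every algorithm from below.

**Theorem 5.1.** *Let $\alpha:=\max(1,2^{-35}\kappa^2)$ in the ball case and $\alpha:=\max(1,2^{-47}\kappa)$ in the whole-space case. For every $N$ that is large enough in terms of $\xi$, there is a dimension in $\mathcal O(\alpha\ln N)$ in which the following holds. Whenever $T\ge K$ and $T^C\ge3\xi N$, every algorithm has*
$$R\ge\frac1{40}\min\left(T,\sqrt{N^{\alpha}KT}\right)$$
*on some instance with $\mathcal M=\emptyset$. In the whole-space case the balls can be taken congruent.*

HNN matches this up to the constant in the exponent.

**Theorem 5.2.** *Let $\alpha:=250\kappa^2$ in the ball case and $\alpha:=15\kappa$ in the whole-space case. In every dimension, HNN with exact nearest neighbours and parameter $\rho:=N^{\alpha/2}$ has*
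$$R\in\tilde{\mathcal O}\left(\sqrt{N^\alpha KT}\right).$$

In Theorem 5.1 we may take $K=2$ and let $T$ be a large fixed power of $N$. Logarithmic factors are then $N^{o(1)}$. Hence **the optimal exponent is $\Theta(\kappa^2)$ in the ball case and $\Theta(\kappa)$ in the whole-space case**. Since the dimension in Theorem 5.1 is logarithmic in $N$, the constant in [1, Theorem 6.1] must be exponential in $d$ when $\xi$ is close to $1$, whichever algorithm is used.

We note that we have not optimised the absolute constants. In the ball case, our lower bound on the exponent exceeds $1$ only when $\xi-1$ is of order $10^{-6}$ or smaller.

## 6 When in a Convex Set

We now turn to larger $\xi$ and to general convex domains. Let $A(d,\xi)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise inner products are all less than $2/\xi^2-1=1-2/\kappa$.

Choose $\xi'\in(1,\xi)$. Let $\kappa':=\xi'^2/(\xi'^2-1)$ and $\epsilon:=(1/\kappa-1/\kappa')T^{-C}$. A *list* is a set of trials in which each member $s$ carries an action and a *weight* $w_s\in\epsilon\mathbb Z\cap[0,2]$. A list defines an expert, who acts as follows on trial $t$:

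1. If $t$ is listed, play its action.
2. Otherwise play the action of the listed $s<t$ that minimises $\|x_t-x_s\|-w_s$, taking the earliest in a tie. If there is no listed $s<t$, play action $1$.

Our algorithm runs EXP4 [15] over all lists of size at most $NA(d,\xi')$.

**Theorem 6.1.** *In all three cases this algorithm has*
$$R\in\mathcal O\left(\sqrt{A(d,\xi')\,NKT\ln(KT)}\right),$$
*where the constant depends only on $\xi$, $\xi'$ and $C$. Conversely, for every $d$ there is a convex domain in $\mathbb R^d$ on which, whenever $T\ge K$ and $T^C\ge3\xi$, every algorithm has*
$$R\ge\frac1{40}\min\left(T,\sqrt{A(d,\xi)KT}\right)$$
*on some instance with $N=1$.*

Suppose that $\xi>\sqrt2$ and take $\xi'>\sqrt2$, so that $\kappa'<2$. The sum of the $A:=A(d,\xi')$ unit vectors has squared norm at most $A+A(A-1)(1-2/\kappa')$, which gives $A\le2/(2-\kappa')$. Together with the exponent $1$ in Theorem 5.1, this shows that the optimal exponent is exactly $1$ in all three cases.

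Suppose instead that $\xi\le\sqrt2$. The regular simplex gives $A(d,\xi)\ge d+1$. So in the convex case a single ball allows linear regret, and the threshold $\sqrt2$ is sharp.

We note that this algorithm takes exponential time. We do not know whether its bound can be attained efficiently for all $\xi>\sqrt2$. We also do not know the least $\xi$ at which the optimal exponent of the ball case equals $1$.

## 7 Proof of Theorem 5.1

**Definition 7.1.** A family of balls *isolates* a finite subset of $\mathcal X\cap\mathcal B(0,1)$ if all its points are clear, and every assignment of actions to them extends to a policy whose decision boundary lies in the union of the balls.

**Lemma 7.2.** *Suppose that $N$ balls of radius at least $T^{-C}$ isolate $H$ points, and that $T\ge K$. Then every algorithm has $R\ge\min(T,\sqrt{HKT})/40$ on some instance with $\mathcal M=\emptyset$.*

*Proof.* Let $H':=\min(H,\lfloor T/K\rfloor)$ and $T':=\lfloor T/H'\rfloor\ge K$. Present $H'$ of the points, each for a block of $T'$ trials. On any remaining trials repeat one of them with zero losses.

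By [15, Theorem 5.1] there is a distribution over the losses of a $K$-armed bandit with $T'\ge K$ trials, under which every algorithm has expected regret at least $\sqrt{KT'}/20$ against the best action in hindsight. Draw the blocks independently from this distribution. By isolation, some covered policy plays the best action of every block. Hence some realisation of the losses has
$$R\ge H'\sqrt{KT'}/20\ge\sqrt{H'KT/2}\,/20.$$
The result follows since $H'\ge\min(H,T/(2K))$. ∎

We now use the notation of Section 4.

**Lemma 7.3.** *We have $|\mathcal S|\ge2^{qn/4}$ and $|\mathcal U|+2\le2^{18n}$.*

*Proof.* The binary entropy of $1/16$ is less than $3/8$, so the greedy colouring uses at most $\sum_{j\le\delta n}\binom nj\le2^{3n/8}$ colours. Hence $|\mathcal S|\ge2^{qn}/(2^{3n/8})^{2q}=2^{qn/4}$.

By the usual volume bound, each net has at most $(24/\eta)^n\le2^{16n}$ points. Finally, $2q+2\le4^n$. ∎

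For each line $J$ let $\mathcal P_J$ be the convex hull of $\{x_J\mid x\in\mathcal S\}$. The next lemma shows that the row and column constraints together make every point of $\mathcal S$ a sharp vertex, with a sharpness independent of $q$.

**Lemma 7.4.** *Let $x\in\mathcal S$. Suppose that $p'_J\in\mathcal P_J$ for every row $J$, and $p''_J\in\mathcal P_J$ for every column $J$. Then $\langle x,x-p'\rangle$ and $\langle x,x-p''\rangle$ are non-negative, and*
$$\delta^2\langle x-p',x-p''\rangle\le\langle x,x-p'\rangle\langle x,x-p''\rangle.$$
*In particular, distinct points of $\mathcal S$ are at least $2\delta$ apart.*

*Proof.* Let $J$ be row $a$. Write $p'_J$ as a convex combination of restrictions of points of $\mathcal S$, and let $\lambda_a$ be the total weight on those different from $x_J$. Any such restriction $w_J$ has the same colour as $x_J$, so differs from it in more than $\delta n$ places. Hence $\langle x_J,x_J-w_J\rangle\ge2\delta n/d=2\delta/q$.

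Define $\mu_j$ in the same way from column $j$ of $p''$. Summing over rows and over columns gives
$$\langle x,x-p'\rangle\ge\frac{2\delta}q\sum_a\lambda_a\qquad;\qquad\langle x,x-p''\rangle\ge\frac{2\delta}q\sum_j\mu_j.$$

Row $a$ and column $j$ share $m$ coordinates. On each of these, $x-p'$ has absolute value at most $2\lambda_a/\sqrt d$, and $x-p''$ has absolute value at most $2\mu_j/\sqrt d$. Hence
$$\langle x-p',x-p''\rangle\le\frac{4m}d\sum_{a,j}\lambda_a\mu_j=\frac4{q^2}\sum_a\lambda_a\sum_j\mu_j,$$
which proves the inequality.

For the last claim take $p'=p''=x'\in\mathcal S$ and use $\langle x,x-x'\rangle=\|x-x'\|^2/2$. ∎

**Lemma 7.5.** *Let $x\in\mathcal S$ and $\|p-x\|=\delta$. Then either $\|p\|^2\le1-4\eta$, or there is $u\in\mathcal U$ with $\langle p,u\rangle>h(u)+\omega$.*

*Proof.* First suppose that, for some line $J$, the distance $D$ from $p_J$ to $\mathcal P_J$ exceeds $2\omega$. There is a unit vector $u^*$ supported on $J$ with $\langle p-w,u^*\rangle\ge D$ for all $w\in\mathcal S$. Let $u$ be a point of the net of $J$ within $\eta/8$ of $u^*$. Since $\|p_J-w_J\|\le D+2/\sqrt q$, every $w\in\mathcal S$ has
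$$\langle p-w,u\rangle\ge D-\frac\eta8\left(D+\frac2{\sqrt q}\right)=\left(1-\frac\eta8\right)D-\frac\omega2>\omega.$$
This is the second alternative.

Otherwise, form $p'$ by replacing each row $p_J$ with its nearest point in $\mathcal P_J$. Form $p''$ likewise from the columns. Both are within $2\omega\sqrt q=\eta$ of $p$, so
$$\langle x-p',x-p''\rangle\ge\delta^2-2\delta\eta-\eta^2\ge(\delta-2\eta)^2.$$
Both factors on the right in Lemma 7.4 are at most $\langle x,x-p\rangle+\eta$. Hence
$$\langle x,x-p\rangle\ge\delta(\delta-2\eta)-\eta\ge\delta^2-2\eta.$$
It follows that $\|p\|^2=1-2\langle x,x-p\rangle+\delta^2\le1-\delta^2+4\eta=1-4\eta$. ∎

**Lemma 7.6.** *If $q\le2^{-26}\kappa^2$ then the balls (2) isolate $\mathcal S$ in the ball case.*

*Proof.* The hypothesis says that $\omega\ge2/\kappa$. Take $x\in\mathcal S$. Its power with respect to the central ball is $4\eta>\omega>1/\kappa$. Its power with respect to the ball centred at $u$ is at least $2\omega\ge4/\kappa$, while $\|x-u\|^2\le3$. So $x$ is clear by (1).

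By Lemma 7.4 the open balls of radius $\delta$ around the points of $\mathcal S$ are disjoint. Let the policy play the action assigned to $x$ on the ball around $x$, and action $1$ elsewhere.

Any point $p$ of the decision boundary has $\|p\|\le1$ and $\|p-x\|=\delta$ for some $x\in\mathcal S$. By Lemma 7.5, either $p$ lies in the central ball, or some $u\in\mathcal U$ has
$$\|p-u\|^2\le2-2\langle p,u\rangle<2-2h(u)-2\omega.$$
In both cases $p$ is covered. ∎

**Lemma 7.7.** *If $q\le2^{-38}\kappa$ then the balls (3) isolate $\mathcal S\times\{0\}$ in the whole-space case.*

*Proof.* A point $(x,0)$ with $x\in\mathcal S$ has power $4\eta=2^{-9}$ with respect to the first two balls. Projecting onto $u$ shows that it is at distance at least $r+\omega/2$ from each other centre, so its power there is at least $r\omega=4$. Since $r^2=2^{28}q\le2^{-10}\kappa<2^{-9}(\kappa-1)$, it is clear by (1).

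Let the policy play the action assigned to $x$ on the cylinder $\{(p,s)\mid\|p-x\|<\delta,\ |s|<1\}$, and action $1$ outside these disjoint cylinders. Take $(p,s)$ on the surface of one of them. Its power with respect to the nearer of the first two balls is
$$\|p\|^2-(1-4\eta)-|s|(2b-|s|).$$
This is non-positive if $|s|=1$ or if $\|p\|^2\le1-4\eta$.

Otherwise $\|p-x\|=\delta$, and Lemma 7.5 gives $u$ with $\langle p,u\rangle>h(u)+\omega$. Consider the vector from $(p,s)$ to the centre associated with $u$. Its component along $(u,0)$ lies in $(0,r-\omega/2)$. The orthogonal part has squared length at most $\|p\|^2+s^2\le3$. Since
$$(r-\omega/2)^2+3=r^2-1+\omega^2/4<r^2,$$
the point is covered. ∎

We now prove the theorem. If $\alpha=1$, work on the real line with the points $j/N$ for $0\le j\le N$. Place a ball of radius $1/(3\xi N)$ midway between each consecutive pair. Nearest-point policies show that these $N$ balls isolate the points, and Lemma 7.2 applies.

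If $\alpha>1$, set $q:=\lfloor2^{-26}\kappa^2\rfloor$ in the ball case and $q:=\lfloor2^{-38}\kappa\rfloor$ in the whole-space case. In both cases $256\alpha\le q\le512\alpha$. For $N\ge2^{18q}$ let $m:=\lfloor\log_2(N)/(18q)\rfloor$, so that
$$\log_2(N)/36\le n\le\log_2(N)/18.$$
The dimension is then in $\mathcal O(\alpha\ln N)$. By Lemma 7.3 we use at most $N$ balls, and $|\mathcal S|\ge N^{q/144}\ge N^\alpha$. Every radius is at least $1/2\ge T^{-C}$, and we may repeat a ball to have exactly $N$. Lemmas 7.2, 7.6 and 7.7 complete the proof. $\blacksquare$

## 8 Proof of Theorem 5.2

We use the following form of [1, Theorem 5.1], with its parameters set to $c=1$ and $\phi=1/2$. HNN is given our distances halved. Take any $(y_t)\in[K]^T$ that is not constant outside $\mathcal M$. Let
$$\gamma_t:=\min\{\|x_s-x_t\|\mid s\notin\mathcal M,\ y_s\ne y_t\}\qquad;\qquad G:=\ln\left(4/\min_t\gamma_t\right).$$
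Let $\Psi$ be the largest size of a set of trials in which all distinct $s,t$ have $\|x_s-x_t\|>\min(\gamma_s,\gamma_t)/40$. Then
$$\sum_t\mathbb E[\ell_{t,a_t}]\le\sum_{t\notin\mathcal M}\ell_{t,y_t}+|\mathcal M|+\tilde{\mathcal O}\left(\Psi G^2+\left(\rho+\frac{\Psi G}\rho\right)\sqrt{KT}\right).\tag{4}$$
This holds in every metric space, so it hides no dependence on $d$. (The sign after $\rho$ is misprinted in the arXiv version of [1]; compare [2, Theorem 3.3].)

By [2, Theorem 3.3], HNN also has regret $\tilde{\mathcal O}((\rho+1/\rho)\sqrt{KT})$ against every constant policy. So we may assume that $y$ takes two different values on the clear contexts.

**Lemma 8.1.** *Let $x,x'\in\mathcal X$ with $y(x)\ne y(x')$. Then every path in $\mathcal X$ from $x$ to $x'$ meets a ball of the cover. If $x$ and $x'$ lie outside all the balls, then for some $i$ we have*
$$\|x-x'\|\ge\sqrt{\pi_i(x)}+\sqrt{\pi_i(x')}.$$

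*Proof.* Along a path that avoids the decision boundary, $y$ is locally constant and hence constant. This proves the first claim. Applying it to the segment gives $i$ and $\lambda\in(0,1)$ with
$$0\ge\pi_i((1-\lambda)x+\lambda x')=(1-\lambda)\pi_i(x)+\lambda\pi_i(x')-\lambda(1-\lambda)\|x-x'\|^2.$$
So $\|x-x'\|^2\ge\pi_i(x)/\lambda+\pi_i(x')/(1-\lambda)$, and Cauchy–Schwarz gives the result. ∎

**Definition 8.2.** Let $y_t$ be the value of $y$ at a clear context nearest to $x_t$. Let $g$ be the least distance between two clear contexts at which $y$ differs.

We have $y_t=y(x_t)$ for $t\notin\mathcal M$, so (4) bounds $R$. We will often use the fact that every $x_t$ is within $\gamma_t$ of two clear contexts at which $y$ differs. In particular $g/2\le\gamma_t\le2$. Lemma 8.1 and (1) give $g\ge2T^{-C}/\sqrt{\kappa-1}$, so both $G$ and $\log_2(8/g)$ are in $\tilde{\mathcal O}(1)$.

**Lemma 8.3.** *Suppose that every $x_t$ is within $\Lambda\gamma_t$ of a finite set $\mathcal Z\subset\mathbb R^d$. Then*
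$$\Psi\le|\mathcal Z|\,(1+160\Lambda)^d\log_2(8/g).$$

*Proof.* Take a set attaining $\Psi$. Group its trials by a nearest point of $\mathcal Z$, and by the interval $[\beta,2\beta)$ containing $\gamma_t$, where $\beta\in\{g/2,g,2g,\dots\}$. There are at most $|\mathcal Z|\log_2(8/g)$ groups. The contexts of a group are more than $\beta/40$ apart and lie in a ball of radius $2\Lambda\beta$. Comparing volumes, there are at most $(1+160\Lambda)^d$ of them. ∎

The next lemma shows that $N$ balls can separate two clear points only if the dimension is logarithmic in $N$.

**Lemma 8.4.** *In the ball case we have $d\le2+4\kappa(2+\kappa g^2)\ln N$.*

*Proof.* Assume that $d\ge3$, and let $x,x'$ attain $g$. Fix an orthonormal basis of a $(d-2)$-dimensional subspace $W$ orthogonal to both. Let $u\in W$ have independent uniform coordinates $\pm1/\sqrt{d-2}$ in this basis.

For non-negative $a,a',\sigma$ summing to $1$, define
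$$p:=ax+a'x'+Lu\qquad;\qquad L:=\sqrt{\sigma(1+a\|x\|^2+a'\|x'\|^2)+aa'g^2}.$$
Expanding gives $\|p\|^2=a\|x\|^2+a'\|x'\|^2+\sigma\le1$. So $p\in\mathcal X$ and
$$\pi_i(p)=a\pi_i(x)+a'\pi_i(x')+\sigma(1+\|v_i\|^2-r_i^2)-2L\langle u,v_i\rangle.\tag{5}$$

Let $\sigma_0:=1/(4\kappa)$, and move $(a,a',\sigma)$ linearly through the points
$$(1,0,0),\quad(1-\sigma_0,0,\sigma_0),\quad(0,1-\sigma_0,\sigma_0),\quad(0,1,0).$$
Then $p$ traces a path from $x$ to $x'$. On the outer legs $aa'=0$, and on the middle leg $aa'\le1/4=\kappa\sigma$. Hence $L^2\le\sigma(2+\kappa g^2)$ throughout.

Fix $i$ and let $w:=\min(\|x-v_i\|,\|x'-v_i\|)>r_i$. By (1) and $\sigma\le\sigma_0$, the first three terms of (5) sum to more than
$$(1-\sigma)\frac{w^2}\kappa+\sigma-\sigma w^2\ge\frac{w^2}{2\kappa}+\sigma\ge2w\sqrt{\frac\sigma{2\kappa}}.$$
So the path can meet ball $i$ only if
$$\langle u,v_i\rangle>\frac w{\sqrt{2\kappa(2+\kappa g^2)}}.$$
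The projection of $v_i$ onto $W$ has length at most $w$. By Hoeffding's inequality this event therefore has probability at most $\exp\big(-(d-2)/(4\kappa(2+\kappa g^2))\big)$. By Lemma 8.1 it always occurs for some $i$, so a union bound gives the result. ∎

**Lemma 8.5.** *In the ball case we have $\Psi\in\tilde{\mathcal O}(N^{250\kappa^2})$.*

*Proof.* Take clear contexts $x,x'$ within $\gamma_t$ of $x_t$ at which $y$ differs. By Lemma 8.1, one of them has power at most $\gamma_t^2$ with respect to some ball $i$. By (1) it is within $\sqrt\kappa\,\gamma_t$ of $v_i$. So $x_t$ is within $2\sqrt\kappa\,\gamma_t$ of the set of centres. It is also within $1\le2\gamma_t/g$ of the origin. Hence Lemma 8.3 applies with $|\mathcal Z|\le N$ and
$$\Lambda:=2\min(\sqrt\kappa,1/g)\ge1.$$
Since $\max(1/\kappa,g^2)=4/\Lambda^2$, Lemma 8.4 gives $d\le2+48\kappa^2\ln(N)/\Lambda^2$. For $\Lambda\ge1$ we have $\ln(1+160\Lambda)\le5.1\Lambda^2$. Therefore
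$$(1+160\Lambda)^d\le(1+320\sqrt\kappa)^2N^{245\kappa^2},$$
and the result follows since $\kappa>1$. ∎

**Lemma 8.6.** *In the whole-space case we have $d\le1+2\kappa\ln N$.*

*Proof.* Assume that $d\ge2$. The exterior of a large ball is then path-connected and avoids the cover, so $y$ is constant there. Some clear context $x$ has a different action, so every ray from $x$ meets a ball of the cover.

For a unit vector $u$ we have $\pi_i(x+su)=\pi_i(x)-2s\langle u,v_i-x\rangle+s^2$. So the ray in direction $u$ meets ball $i$ only if
$$\langle u,v_i-x\rangle\ge\sqrt{\pi_i(x)}>\|v_i-x\|/\sqrt\kappa.$$
For $u$ uniform in $\{\pm d^{-1/2}\}^d$ this has probability at most $e^{-d/(2\kappa)}$. A union bound gives the result. ∎

**Lemma 8.7.** *In the whole-space case we have $\Psi\in\tilde{\mathcal O}(N^{15\kappa})$.*

*Proof.* Let $k:=\lceil\kappa\rceil$, and let $\mathcal Z$ consist of all averages of $k$ centres, with repetition. Then $|\mathcal Z|\le N^{2\kappa}$.

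Take clear contexts $x,x'$ within $\gamma_t$ of $x_t$ at which $y$ differs, and let $D:=\|x-x'\|\le2\gamma_t$. Every $p\in\mathbb R^d$ satisfies
$$\min_i\pi_i(p)\le\max(\|p-x\|^2,\|p-x'\|^2)\le2\|p-x\|^2+2D^2.$$
The first inequality is trivial if $p$ lies in a ball. Otherwise it follows from Lemma 8.1, since $y(p)$ differs from $y(x)$ or from $y(x')$.

Each function $\pi_i(p)-2\|p-x\|^2$ is concave in $p$. By Sion's minimax theorem there is a probability vector $(\beta_i)$ with $\sum_i\beta_i\pi_i(p)-2\|p-x\|^2\le2D^2$ for all $p$. Let $\bar v:=\sum_i\beta_iv_i$. Taking $p:=2x-\bar v$ gives
$$\|x-\bar v\|^2+\sum_i\beta_i\pi_i(x)\le2D^2.$$
Let $\hat v$ be the average of $k$ centres drawn independently from $(\beta_i)$. By (1),
$$\mathbb E\|x-\hat v\|^2\le\|x-\bar v\|^2+\frac1k\sum_i\beta_i\|x-v_i\|^2\le2D^2.$$
So $x_t$ is within $\gamma_t+\sqrt2D\le4\gamma_t$ of $\mathcal Z$. Apply Lemma 8.3 with $\Lambda=4$, noting that Lemma 8.6 gives $641^d\le641N^{13\kappa}$. ∎

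Substituting Lemmas 8.5 and 8.7 into (4) gives $R\in\tilde{\mathcal O}(N^\alpha+\sqrt{N^\alpha KT})$. If $N^\alpha\le T$ then the second term dominates. Otherwise the theorem follows from $R\le T$. $\blacksquare$

## 9 Proof of Theorem 6.1

We note that Lemma 8.1 holds on any convex domain.

**Definition 9.1.** For $t\notin\mathcal M$ let $i_t$ minimise $\pi_i(x_t)$ over $i$, and let $\tau_t:=\sqrt{\pi_{i_t}(x_t)}$. Build a list $\mathcal L$ by scanning the trials $t\notin\mathcal M$ in order. Add $t$ if the list is empty, or if its expert would not play $y(x_t)$ on trial $t$. An added trial carries the action $y(x_t)$ and the largest permitted weight $w_t\le\tau_t$.

Later entries do not affect earlier trials, so the expert of $\mathcal L$ plays $y(x_t)$ for every $t\notin\mathcal M$.

**Lemma 9.2.** *For all $s<t$ in $\mathcal L$ we have $\|x_s-x_t\|\ge\tau_s+\tau_t-\epsilon$.*

*Proof.* Let $s^*$ be the entry that the expert would have followed on trial $t$. Then $y(x_{s^*})\ne y(x_t)$. By the choice of $s^*$ and Lemma 8.1,
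$$\|x_t-x_s\|-w_s\ge\|x_t-x_{s^*}\|-w_{s^*}\ge\tau_t+\tau_{s^*}-w_{s^*}\ge\tau_t.$$
Also $y(x_s)$ differs from one of $y(x_{s^*})$ and $y(x_t)$, so Lemma 8.1 gives $\tau_s\le2$. Hence $w_s\ge\tau_s-\epsilon$. ∎

**Lemma 9.3.** *We have $|\mathcal L|\le NA(d,\xi')$.*

*Proof.* Take distinct $s,t\in\mathcal L$ with $i_s=i_t=i$. Write $z_s:=x_s-v_i$ and $z_t:=x_t-v_i$, so that $\|z_s\|^2=\tau_s^2+r_i^2$ and likewise for $t$. Lemma 9.2 gives $\|z_s-z_t\|^2\ge(\tau_s+\tau_t)^2-2\epsilon(\tau_s+\tau_t)$, so
$$\langle z_s,z_t\rangle\le r_i^2-\tau_s\tau_t+\epsilon(\tau_s+\tau_t).$$
Dividing by $\|z_s\|\|z_t\|$, and using (1) and $r_i\ge T^{-C}$, we obtain
$$\frac{\langle z_s,z_t\rangle}{\|z_s\|\|z_t\|}<\left(1-\frac1\kappa\right)-\frac1\kappa+\frac{2\epsilon}{r_i}\le1-\frac2{\kappa'}.$$
So at most $A(d,\xi')$ entries share any one value of $i_t$. ∎

**Lemma 9.4.** *There is a convex domain in $\mathbb R^d$ on which one ball, of radius at least $1/(3\xi)$, isolates $A(d,\xi)$ points.*

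*Proof.* Let $\mathcal V$ be a set of unit vectors attaining $A(d,\xi)$, and let $\mathcal X$ be its convex hull. Distinct $x,x'\in\mathcal V$ have $\|x+x'\|/2<1/\xi$. Choose $r\in[1/(3\xi),1/\xi)$ no smaller than any of these quantities, and use the ball $\mathcal B(0,r)$. Every point of $\mathcal V$ is clear.

Extend any assignment of actions by giving $p\in\mathcal X$ the action of a maximiser of $\langle p,x\rangle$ over $x\in\mathcal V$. A point $p$ of the decision boundary has two maximisers $x,x'$. Since $p$ is a convex combination of $\mathcal V$,
$$\|p\|^2\le\max_{w\in\mathcal V}\langle p,w\rangle=\left\langle p,\frac{x+x'}2\right\rangle\le r\|p\|.$$
Hence $p\in\mathcal B(0,r)$. ∎

With $E\ge2$ experts, EXP4 has expected regret $\mathcal O(\sqrt{KT\ln E})$ against each of them [15, Section 7]. Here
$$E\le\big(1+TK(1+2/\epsilon)\big)^{NA(d,\xi')},$$
and by Lemma 9.3 the expert of $\mathcal L$ is among them. Its loss is at most $\sum_{t\notin\mathcal M}\ell_{t,y(x_t)}+|\mathcal M|$, which gives the upper bound. Lemmas 7.2 and 9.4 give the lower bound. $\blacksquare$
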